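# How Many Replicates? The Price of Planning a Multiple Testing Study from a Pilot

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot study gives $n$ independent z-scores $X_j\sim N(\mu_j,1)$. The effects $\mu_j$ come from an unknown distribution with mass at most $\epsilon\le 1$ away from zero. Sarkar (2010) predicts the positive rate after the sample is enlarged $a$ times. We study the inverse problem of choosing the enlargement. Suppose that a factor $a$ would raise the positive rate at threshold $t$ by at least $p$ above its null value. Let $A_n(a)$ be the smallest factor that a rule based on the pilot needs, in the worst case, to guarantee a fixed fraction $\lambda<1$ of the gain $p$.

Put $\ell=\log(\epsilon/p)$, and assume $p=n^{-o(1)}$ and $1\ll\ell\ll t^2=O(\log n)$. For $(\log n)/\ell\ll a\ll t^2\log n$ we prove that
$$K(k)-E(k)\sim\frac{\ell\sqrt a}{t\sqrt{\log n}},\qquad k^2=1-\frac{a}{A_n(a)},$$
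where $K$ and $E$ are the complete elliptic integrals. The cost $A_n(a)$ becomes infinite at $a\sim t^2\log n/(4\operatorname{artanh}^2\sqrt\lambda)$. One rule, which does not use $a$, attains these limits. For $p\ge n^{-\gamma}$ with $\gamma<1/2$, we give upper and lower bounds of the same elliptic form, with different constants.

## Chapter 1. Introduction

A small experiment on many hypotheses is often run in order to design a larger one. We consider the normal means model
$$X_j=\mu_j+Z_j,\qquad \mu_j\sim G,\quad Z_j\sim N(0,1),\qquad 1\le j\le n,$$
where all $\mu_j$ and $Z_j$ are independent. Enlarging the sample by the *replication multiplicity* $a$ replaces $\mu_j$ by $\sqrt a\,\mu_j$. If the follow-up rejects when the absolute z-score exceeds $t$, its positive rate is
$$PR_G(t,a)=\int\big[\bar\Phi(t-\sqrt a\,u)+\bar\Phi(t+\sqrt a\,u)\big]\,dG(u).$$

### 1.1 Motivation

The thesis of Sarkar (2010) is motivated by the question of how many replicates a target power requires. Its theorems concern the forward problem. For fixed $a$, a Fourier estimator predicts $PR_G(t,a)$ with mean squared error $n^{-1/a}$, up to logarithms. This factor stops being small when $a$ is of order $\log n$, which suggests that a pilot cannot be used to plan anything larger.

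Planning turns out to have different limits. At a high threshold, a small change in $a$ can offset a large error in the predicted power, so planning can succeed where prediction fails. On the other hand, many negligible effects can imitate a few useful ones, and a reliable plan must pay for extra replicates to cover this possibility. We determine how many.

### 1.2 Main problem in detail

Let $\mathcal G(\epsilon)$ be the set of all distributions with $G(\mathbb R\setminus\{0\})\le\epsilon$. No smoothness is imposed, and $\epsilon=1$ is allowed. Define the *yield*
$$Y_G(a)=PR_G(t,a)-2\bar\Phi(t).$$
It is continuous and nondecreasing in $a$. It equals the non-null proportion times the difference between the true and false positive rates.

Fix a tolerance $\lambda\in(0,1)$ and an error probability $q\in(0,1/2)$, and let $p$ be the target yield. A *rule* is a statistic $\tilde a\in[1,\infty]$, where $\infty$ means that no promise is made. The rule is *valid* if
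$$P_G\big(\tilde a<\infty,\ Y_G(\tilde a)<\lambda p\big)\le q\qquad\text{for all }G\in\mathcal G(\epsilon).$$
Its cost, over the distributions for which $a$ replicates would have been enough, is
$$\operatorname{Cost}(\tilde a;a)=\inf\big\{A:\ P_G(\tilde a\le A)\ge1-q\text{ whenever }G\in\mathcal G(\epsilon),\ Y_G(a)\ge p\big\}.$$
The minimax cost $A_n(a)$ is the infimum of this quantity over valid rules. Thus $A_n(a)/a$ is the price of not knowing $G$.

### 1.3 Summary of results

Write
$$\ell=\log(\epsilon/p),\qquad \theta=\frac{\ell\sqrt a}{t\sqrt{\log n}}.$$
Throughout, $t\to\infty$ and $t=O(\sqrt{\log n})$. The first two results assume $p=n^{-o(1)}$ and $\ell=o(t^2)$.

1. Suppose $\ell\to\infty$ and $(\log n)/\ell\ll a\ll t^2\log n$. Then $\log(A_n(a)/a)\sim\log\rho(\theta)$, where $\rho$ is the inverse of an elliptic integral (Theorem 4.2.2). The price is $1+(4/\pi+o(1))\theta$ when $\theta\to0$, and $e^{(2+o(1))\theta}$ when $\theta\to\infty$.

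2. Suppose $\ell$ is constant or tends to infinity. Then the cost changes from finite to infinite at $a\sim t^2\log n/(4\operatorname{artanh}^2\sqrt\lambda)$. If $\ell\to\infty$ and $a/(t^2\log n)$ has a smaller positive limit, outside a discrete set, the price has order $(\epsilon/p)^{1/j}$ for an integer $j$ (Theorem 4.3.1).

3. Bounds of the form in item 1, with unequal constants, hold if $p\ge n^{-\gamma}$ with $\gamma<1/2$, $\ell\to\infty$, $\limsup 2\ell/t^2<1$ and $a=o(t^2\log n)$ (Theorems 4.1.1 and 4.2.1).

Chapter 2 reviews earlier work. Chapter 3 reduces planning to a problem about band-limited functions, and Chapter 4 gives the main results. Chapter 5 specializes them, and Chapter 6 lists what remains open. The longer proofs are in the appendix.

## Chapter 2. Review

### 2.1 Prediction and planning

Pan et al. (2002), Efron (2007) and Park et al. (2010) project power from fitted distributions of scores or effects. Sarkar (2010) studies minimax rates for the nonparametric prediction problem. Faridani (2024) estimates the same kind of power gain at a polynomial rate for fixed $a$, and allows publication bias.

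The closest work on planning is Brennan, Korlakai Vinayak and Jamieson (2020). They bound the fraction of effects above a given size by minimizing over a Kolmogorov–Smirnov ball, and use the bound to guarantee discoveries in a later experiment. Their general guarantee involves a modulus, which they bound sharply for two-point effect distributions. Our rule is their construction applied to the yield; see also Donoho (1988) and Ignatiadis and Wager (2022). What we add is its worst-case cost over arbitrary effect distributions, and the matching lower bound for every valid rule.

Carpentier and Verzelen (2019) find, up to constants, the separation needed to test the number of nonzero means. The scale $1/\sqrt{\log n}$ of the smallest effects that can be counted appears there. It explains the order $t^2\log n$ in Theorem 4.3.1, though not the constant or the powers of $\epsilon/p$.

### 2.2 Tools

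Our lower bounds match characteristic functions and use a heavy-tailed reference density, as in Cai and Jin (2010) and Sarkar (2010). The two distributions are obtained by convex duality, in the manner of Donoho and Liu (1991).

The comparison function in §A.3 is a standard device of Chebyshev approximation; see Eremenko and Yuditskii (2012). Related elliptic integrals occur for prolate spheroidal functions (Slepian, 1965). Replacing a potential by an entire function with discretized zeros is also classical (Koosis, 1992). We need a monotone version with uniform error bounds, and prove it in §A.4.

We use three facts from Boas (1954, Chapters 6 and 11). Let $h$ be entire of exponential type at most $\Omega$ and bounded on $\mathbb R$.

- $|h(x+iv)|\le\|h\|_\infty e^{\Omega|v|}$.
- If $h$ is real on $\mathbb R$, the factor $e^{\Omega|v|}$ may be replaced by $\cosh\Omega v$ (Duffin–Schaeffer).
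- $\|h'\|_r\le\Omega\|h\|_r$ for $r=1$ and $r=\infty$ (Bernstein).

## Chapter 3. Methodology

### 3.1 Assumptions

The quantities $t,p,\epsilon$ and $a\ge1$ may depend on $n$. The following assumption holds throughout.

**(A)** We have $t\to\infty$, $t=O(\sqrt{\log n})$, and $n^{-\gamma}\le p<\epsilon\le1$ for a fixed $\gamma<1/2$. Either $\ell$ is constant, or $\ell\to\infty$ and $\limsup2\ell/t^2<1$.

Put $s=\sqrt t$ in the first case and $s=\sqrt{2\ell}$ in the second. Define
$$t_\pm=t\pm s,\qquad \Omega_-=\sqrt{\log(np^2)}-1,\qquad \Omega_+=\sqrt{\log(n\epsilon^2/p)}+2.$$
Then $t_\pm\asymp t$ and $\Omega_\pm\asymp\sqrt{\log n}$. For exact constants we add a second assumption, under which $t_\pm\sim t$ and $\Omega_\pm\sim\sqrt{\log n}$.

**(B)** We have $p=n^{-o(1)}$ and $\ell=o(t^2)$.

The integrand of $Y_G(a)$ lies in $[0,1]$ and vanishes at zero. For large $n$ it is at most $2\bar\Phi(s)\le e^{-\ell}/s$ when $\sqrt a|u|\le t_-$, and at least $1-3\bar\Phi(s)\ge1-1/s$ when $\sqrt a|u|\ge t_+$. Hence, for all $a>0$ and $G\in\mathcal G(\epsilon)$,
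$$(1-1/s)\,G\big(|u|\ge t_+/\sqrt a\big)\le Y_G(a)\le G\big(|u|>t_-/\sqrt a\big)+p/s.\tag{3.1}$$

### 3.2 The planning rule

Let $F_n$ be the empirical distribution function of the pilot, and let $F_G$ be the distribution function of $X_1$ under $G$. With $r_n=\sqrt{\log(2/q)/(2n)}$, set
$$\mathcal C_n=\{G'\in\mathcal G(\epsilon):\|F_{G'}-F_n\|_\infty<r_n\},$$
$$\hat a=\inf\{A\ge1:\ Y_{G'}(A)\ge\lambda p\text{ for all }G'\in\mathcal C_n\}.$$
The inequality $P_G(\|F_n-F_G\|_\infty\ge r)\le2e^{-2nr^2}$ (Massart, 1990) gives $P_G(G\in\mathcal C_n)\ge1-q$. So $\hat a$ is valid for every $n$.

### 3.3 A Fourier approach to planning

Let $\mathcal M(\Omega)$ be the set of entire functions of exponential type at most $\Omega$ that map $\mathbb R$ into $[0,1]$. We call them *filters*. The next two lemmas show that planning amounts to finding a filter that is large on useful effects and of order $p/\epsilon$ on negligible ones.

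**Lemma 3.3.1.** *Let $A\ge1$ depend on $n$. Suppose $m_n\in\mathcal M(\Omega_-)$ satisfies $m_n(0)=0$, $\|m_n'\|_1=O(1)$ and*
$$\liminf_{n\to\infty}\Big[\inf_{|u|\ge t_-/\sqrt a}m_n(u)-e^{\ell}\sup_{|u|\le t_+/\sqrt A}m_n(u)\Big]>\lambda.$$
*Then $\operatorname{Cost}(\hat a;a)\le A$ for large $n$.*

For the converse, put $p_0=(\lambda-3/s)e^{-\ell}$ and $p_1=(1+3/s)e^{-\ell}$. For large $n$ we have $0<p_0<p_1<1$.

**Lemma 3.3.2.** *For large $n$ and all $a\ge1$ and $0<A<\infty$, at least one of the following holds.*

*(i) There are $G_0,G_1\in\mathcal G(\epsilon)$ with $Y_{G_1}(a)>p$ and $Y_{G_0}(A)<\lambda p$, under which the laws of the whole pilot are at total variation distance $o(1)$, uniformly in $a$ and $A$. In this case $A_n(a)\ge A$.*

*(ii) There is $m\in\mathcal M(\Omega_+)$ with*
$$(1-p_0)m(u)+p_0\le p_1m(u')\quad\text{whenever }|u|\le t_-/\sqrt A,\ \ |u'|\ge t_+/\sqrt a.\tag{3.2}$$
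*In this case $m(u)\le2e^{-\ell}$ and $m(u')\ge p_0/p_1=\lambda-o(1)$ for all such $u$ and $u'$.*

Both lemmas are proved in the appendix.

## Chapter 4. Main Results

For $r\ge1$ put $k^2=1-1/r$ and
$$J(r)=K(k)-E(k)=\int_0^{\pi/2}\frac{k^2\sin^2\varphi}{\sqrt{1-k^2\sin^2\varphi}}\,d\varphi.$$
The identity $\frac{d}{dk}(K-E)=kE/(1-k^2)$ gives
$$\frac{dJ}{d\log r}=\frac{E(k)}2\in\Big[\frac12,\frac\pi4\Big].\tag{4.1}$$
Let $\rho:[0,\infty)\to[1,\infty)$ be the inverse of $J$. By (4.1), the slope of $\log\rho$ increases from $4/\pi$ at zero to $2$ at infinity.

For $0<\alpha<\beta$ define
$$D=D(\alpha,\beta)=\int_\alpha^\beta\sqrt{\frac{\beta^2-y^2}{y^2-\alpha^2}}\,dy=\beta\,J(\beta^2/\alpha^2).\tag{4.2}$$
The last equality follows from the substitution $y^2=\beta^2(1-k^2\sin^2\varphi)$.

### 4.1 The cost of the planning rule

**Lemma 4.1.1.** *Let $\alpha<\beta$ and $\Omega$ be positive sequences with $\Omega\beta\to\infty$ and $\Omega D\to\infty$. Fix $\eta>0$. For large $n$ there are even $m_n\in\mathcal M(\Omega)$, nondecreasing on $[0,\infty)$, with*
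$$m_n(0)=0,\qquad m_n(\alpha)\le e^{-(1-\eta)\Omega D},\qquad m_n(\beta)\to1.$$

The construction is in §A.4.

**Theorem 4.1.1.** *Assume (A) and $a=o(t^2\log n)$. If $\ell\to\infty$, then for each fixed $\eta\in(0,1)$ and large $n$,*
$$\operatorname{Cost}(\hat a;a)\le a\Big(\frac{t_+}{t_-}\Big)^2\rho\Big((1+\eta)\frac{\ell\sqrt a}{t_-\Omega_-}\Big).$$
*If $\ell$ is constant, then $\operatorname{Cost}(\hat a;a)\le(1+o(1))a$.*

*Proof.* Put $\beta=t_-/\sqrt a$, so that $\Omega_-\beta\to\infty$. In the first case let $A$ be the stated bound and put $\alpha=t_+/\sqrt A$. By (4.2), $\Omega_-D=(1+\eta)\ell$. Lemma 4.1.1, with $\eta/3$ in place of $\eta$, gives filters with $e^\ell m_n(\alpha)\to0$, $m_n(\beta)\to1$ and $\|m_n'\|_1\le2$. Lemma 3.3.1 applies.

In the second case choose $\alpha$ so that $\Omega_-D=(\Omega_-\beta)^{1/2}$, and put $A=t_+^2/\alpha^2$. The same two lemmas apply. Since $D/\beta\to0$, we have $\alpha\sim\beta$ and $A\sim a$. ∎

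### 4.2 Lower bound for the minimax cost

No filter rises appreciably faster than those of Lemma 4.1.1.

**Lemma 4.2.1.** *Let $\alpha,\beta,\Omega,\eta$ be as in Lemma 4.1.1. If $m_n\in\mathcal M(\Omega)$ and $m_n\le e^{-(1+\eta)\Omega D}$ on $[-\alpha,\alpha]$, then $m_n(\beta)\to0$.*

The proof is in §A.5.

**Theorem 4.2.1.** *Assume (A), $\ell\to\infty$ and $a=o(t^2\log n)$. For each fixed $\eta\in(0,1)$ and large $n$,*
$$A_n(a)\ge a\Big(\frac{t_-}{t_+}\Big)^2\rho\Big((1-\eta)\frac{\ell\sqrt a}{t_+\Omega_+}\Big).$$

*Proof.* Let $A$ be the right side, $\alpha=t_-/\sqrt A$ and $\beta=t_+/\sqrt a$. Then $\Omega_+\beta\to\infty$ and $\Omega_+D=(1-\eta)\ell$. Thus $2e^{-\ell}\le e^{-(1+\eta)\Omega_+D}$ for large $n$. By Lemma 4.2.1, alternative (ii) of Lemma 3.3.2 cannot hold along any subsequence. So (i) holds for large $n$. ∎

The two bounds meet under (B).

**Theorem 4.2.2.** *Assume (A), (B), $\ell\to\infty$ and $(\log n)/\ell\ll a\ll t^2\log n$. Then*
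$$\log\frac{A_n(a)}a\sim\log\frac{\operatorname{Cost}(\hat a;a)}a\sim\log\rho(\theta),\qquad\theta=\frac{\ell\sqrt a}{t\sqrt{\log n}}.$$
*Equivalently, $J(A_n(a)/a)\sim\theta$, and likewise for the cost of $\hat a$.*

*Proof.* The arguments of $\rho$ in Theorems 4.1.1 and 4.2.1 are $(1\pm\eta+o(1))\theta$. Since $a\ell/\log n\to\infty$, we have $\log(t_+/t_-)=O(\sqrt\ell/t)=o(\theta)$. By (4.1), both logarithms are therefore within $(2\eta+o(1))\theta$ of $\log\rho(\theta)$, and $\log\rho(\theta)\ge4\theta/\pi$. Let $\eta\downarrow0$. The equivalent form also follows from (4.1). ∎

The answer does not depend on the fixed numbers $\lambda$ and $q$. In this range, settling for one percent of the target saves nothing to first order in the logarithm of the price.

### 4.3 Where planning becomes impossible

The tolerance matters when $a$ is of order $t^2\log n$. For $j\ge1$ define
$$b_j=\inf\big\{b>0:\ \text{some }m\in\mathcal M(1)\text{ has }m(x)=O(x^{2j})\text{ at }0\text{ and }m(x)\ge\lambda\text{ for }|x|\ge b\big\}.$$
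These numbers are nondecreasing, and they are finite by §A.6. They tend to infinity, because Bernstein's inequality gives $m(x)\le x^{2j}/(2j)!$ for such a filter.

**Lemma 4.3.1.** *For $m\in\mathcal M(1)$ and $b>0$,*
$$\inf_{|x|\ge b}m(x)\le m(0)+(1-m(0))\tanh^2(b/2).$$
*Moreover, $b_1=2\operatorname{artanh}\sqrt\lambda$.*

*Proof.* After symmetrizing, we may assume that $m$ is even and not constant. Let $\sigma<1$ be the infimum. The function
$$h(z)=\frac{2\big(1-m(\sqrt{z^2+b^2})\big)}{1-\sigma}-1$$
is entire of type at most $1$ and maps $\mathbb R$ into $[-1,1]$. Hence $h(ib)\le\cosh b$. This says $1-m(0)\le(1-\sigma)\cosh^2(b/2)$, which is the inequality.

Equality holds, with $m(0)=0$, for the classical Chebyshev filter
$$m(x)=\frac{\cosh b-\cos\sqrt{x^2-b^2}}{\cosh b+1}.$$
So $\tanh^2(b_1/2)=\lambda$. ∎

**Theorem 4.3.1.** *Assume (A), (B) and $t\sqrt{(\log n)/a}\to b\in[0,\infty)$. Fix $j\ge1$.*

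1. *If $b<2\operatorname{artanh}\sqrt\lambda$, then $A_n(a)=\infty$ for large $n$.*
2. *If $b>b_j$, then $\operatorname{Cost}(\hat a;a)=O\big(a(\epsilon/p)^{1/j}\big)$.*
3. *If $\ell\to\infty$ and $0<b<b_{j+1}$, then $A_n(a)\ge c\,a(\epsilon/p)^{1/j}$ for some $c>0$ and large $n$.*

In particular, the price has exact order $(\epsilon/p)^{1/j}$ when $\ell\to\infty$ and $b_j<b<b_{j+1}$. The proof is in §A.6.

## Chapter 5. Applications

### 5.1 Planning without prediction

Under the assumptions of Theorem 4.2.2, the bound in Theorem 4.2.1 exceeds $a$ for large $n$. Its proof therefore gives two indistinguishable distributions with $Y_{G_1}(a)>p$ and $Y_{G_0}(a)<\lambda p$. However small the fixed $\lambda$, no predictor can reliably tell a yield above $p$ from one below $\lambda p$.

Nevertheless, $\operatorname{Cost}(\hat a;a)\sim a$ whenever
$$\frac{\log n}{\ell}\ll a\ll\frac{t^2\log n}{\ell^2}.$$
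In this range the pilot supports an asymptotically efficient plan, although it cannot predict the yield.

### 5.2 The Bonferroni threshold

Take $t=\sqrt{2\log n}$ and $\epsilon=1$, so that nothing is assumed about $G$.

*A fixed target $p$.* The cost is at most $(1+o(1))a$ for $a=o(\log^2n)$. For $a\sim c\log^2n$, it is $O(a)$ if $c<1/(2\operatorname{artanh}^2\sqrt\lambda)$, and infinite if $c$ is larger than this constant.

*A target $p\to0$ with $p=n^{-o(1)}$.* Here $\theta=\sqrt{a/2}\,\log(1/p)/\log n$. If $\theta$ has a positive finite limit, the price converges to $\rho$ of that limit.

| $\theta$ | 0.171 | 0.503 | 0.945 | 1.473 | 2.680 |
|---|---|---|---|---|---|
| $\rho(\theta)$ | 1.25 | 2 | 4 | 10 | 100 |

*A target $p=n^{-\gamma}$ with $0<\gamma<1/2$.* For $1\ll a\ll\log^2n$, Theorems 4.1.1 and 4.2.1 give
$$\frac{1-o(1)}{(1+\sqrt\gamma)\sqrt{1+\gamma}}\le\frac{\log(A_n(a)/a)}{\gamma\sqrt{2a}}\le\frac{1+o(1)}{(1-\sqrt\gamma)\sqrt{1-2\gamma}}.$$
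So the worst-case price is exponential in $\sqrt a$.

## Chapter 6. Conclusion and Future Work

Under (A) and (B), we have found where reliable planning from a pilot becomes impossible. When $\epsilon/p\to\infty$, we have also found the price of planning between the failure of prediction and that point. The results are asymptotic and concern the worst case. The rule $\hat a$ can be cheaper at particular distributions.

### 6.1 Future work

We have not obtained exact constants in two cases. When $p$ is a negative power of $n$, the bandwidths $\Omega_-$ and $\Omega_+$ differ by a constant factor. When $\ell\asymp t^2$, the shape of the power curve matters and (3.1) is too crude. Thresholds that control the false discovery rate have $t^2\sim2\log(1/p)$, so Theorem 4.2.2 covers them only if $\epsilon=p^{1-o(1)}$.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.3.1

Write $m=m_n$ and $f=\sum_{i\ge0}(-1/2)^im^{(2i)}/i!$. By Bernstein's inequality, the series converges uniformly on $\mathbb R$ to a bounded function of type at most $\Omega_-$, and
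$$\|f'\|_1\le e^{\Omega_-^2/2}\|m'\|_1=o(p\sqrt n).$$
Integrating the Taylor series of $f$ against the normal density gives
$$\mathbb Ef(u+Z_1)=\sum_{i\ge0}\frac{f^{(2i)}(u)}{2^i\,i!}=m(u),$$
where all the series converge absolutely. For $G,G'\in\mathcal C_n$, integration by parts now gives
$$\Big|\int m\,d(G-G')\Big|=\Big|\int f'(x)\,(F_G-F_{G'})(x)\,dx\Big|\le2r_n\|f'\|_1=o(p).$$

Let $m^+$ and $m^-$ be the infimum and supremum in the lemma. If $Y_G(a)\ge p$, then (3.1) and $m(0)=0$ give
$$\int m\,dG\ge(1-1/s)\,p\,m^+,\qquad\int m\,dG'\le\epsilon\,m^-+\frac{Y_{G'}(A)}{1-1/s}.$$
Since $\epsilon=pe^\ell$, for large $n$ we get $Y_{G'}(A)\ge\lambda p$, uniformly over such $G$ and $G'$. Thus $\hat a\le A$ on the event $G\in\mathcal C_n$. ∎

### A.2 Proof of Lemma 3.3.2

Put $\alpha=t_-/\sqrt A$, $\beta=t_+/\sqrt a$ and $\Omega=\Omega_+$. Among nonnegative measures of mass at most one, consider
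$$\mathcal K_0=\{H:H([-\alpha,\alpha])\ge1-p_0\},\qquad\mathcal K_1=\{H:H((-\beta,\beta))\le1-p_1\}.$$
Both sets are convex and weak-star compact in the dual of $C_0(\mathbb R)$. Let $\mathcal B$ be the closed subspace of real functions in $C_0(\mathbb R)$ of exponential type at most $\Omega$.

*Case 1: $\mathcal K_0-\mathcal K_1$ is disjoint from the annihilator $\mathcal B^\perp$.* The Hahn–Banach theorem gives $h\in\mathcal B$ with $\int h\,dH_0>\int h\,dH_1$ for all $H_i\in\mathcal K_i$. Set
$$m=\frac{\sup h-h}{\sup h-\inf h}\in\mathcal M(\Omega).$$
Then $\int m\,dH_0<\int m\,dH_1$ for probability measures $H_i\in\mathcal K_i$. Take
$$H_0=(1-p_0)\delta_u+p_0\delta_y,\qquad H_1=p_1\delta_{u'}+(1-p_1)\delta_{y'},$$
and let $m(y)\to1$ and $m(y')\to0$. This gives (3.2). Since $0\le m\le1$, it follows that $m(u)\le p_1$ and $m(u')\ge p_0/p_1$.

*Case 2: some $H_0-H_1$ lies in $\mathcal B^\perp$.* The Fourier transforms of $H_0$ and $H_1$ then agree on $[-\Omega,\Omega]$. In particular, their masses agree. Add the same atom at $\beta$ to both, to make them probability measures. Now
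$$H_0(|u|>\alpha)\le p_0,\qquad H_1(|u|\ge\beta)\ge p_1.$$
Let $Q$ be the convolution of $(H_0+H_1)/2$ with the standard Cauchy law. With $\zeta=e^{-\ell}/s$, define
$$G_i=(1-\epsilon)\delta_0+\epsilon\big[(1-\zeta)H_i+\zeta Q\big].$$
By (3.1), for large $n$,
$$Y_{G_1}(a)\ge(1-1/s)^2(1+3/s)p>p,\qquad Y_{G_0}(A)\le\epsilon p_0+\epsilon\zeta+p/s<\lambda p.$$

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define $\psi$ by $\hat\psi(\xi)=e^{-\xi^2/2}\chi(|\xi|-\Omega)$. If $\phi$ is the normal density, then $(H_1-H_0)*\phi=(H_1-H_0)*\psi$. Also
$$(1+x^2)|\psi(x)|\le\|\hat\psi\|_1+\|\hat\psi''\|_1\le C\Omega e^{-(\Omega-1)^2/2}.$$
The convolution of $\phi$ with the Cauchy density is at least $c/(1+x^2)$. Therefore the densities $f_i=G_i*\phi$ satisfy
$$|f_1-f_0|\le C\epsilon\,\Omega e^{-(\Omega-1)^2/2}\,(Q*\phi),\qquad f_0\ge\epsilon\zeta\,(Q*\phi).$$
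By the definition of $\Omega_+$,
$$n\int\frac{(f_1-f_0)^2}{f_0}\le Cs\Omega^2\,\frac{n\epsilon^2}{p}\,e^{-(\Omega-1)^2}\le Cs\Omega^2e^{-2\Omega}\to0.$$
So the total variation distance between the two laws of the pilot tends to zero.

A valid rule has $P_{G_0}(\tilde a\le A)\le q$, because $Y_{G_0}$ is nondecreasing. Hence $P_{G_1}(\tilde a\le A)\le q+o(1)<1-q$, and its cost is at least $A$. ∎

### A.3 A comparison function

Put $g=\beta-\alpha$. By (4.1) and (4.2),
$$g\le\beta\log(\beta/\alpha)\le D\le\tfrac\pi2\beta\log(\beta/\alpha).\tag{A.1}$$
If $\alpha\ge\beta/2$, the last expression is at most $\pi g$. So $g\ge\min(\beta/2,D/\pi)$, and the hypotheses of Lemmas 4.1.1 and 4.2.1 imply
$$\Omega g\to\infty.\tag{A.2}$$
For $0<\kappa\le1$, (4.1) and (A.1) also give
$$D(\alpha,\beta+\kappa g)\le(1+\kappa)\big(D+\tfrac\pi2\kappa g\big)\le(1+5\kappa)D.\tag{A.3}$$

For $z=x+iv$ with $v>0$, define
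$$R(z)=\Big(\frac{z^2-\beta^2}{z^2-\alpha^2}\Big)^{1/2},\qquad V(z)=\operatorname{Im}\int_0^zR.$$
The quotient never lies in $(-\infty,0]$, and we take the branch with $\operatorname{Re}R>0$. The boundary values of $R$ are positive for $|x|<\alpha$ and $|x|>\beta$. In the two gaps between these sets they equal $i\operatorname{sgn}(x)|R(x)|$. At infinity, $R=1+O(|z|^{-2})$.

Extend $V$ continuously to $\mathbb C$ by $V(\bar z)=V(z)$. It has the following properties.

- $V$ increases with $|v|$, and $V-|v|$ is bounded.
- On the real line, $V=0$ for $|x|\le\alpha$ and $V=D$ for $|x|\ge\beta$. For $\alpha<x<\beta$, $V(x)=D-\int_x^\beta|R|$.
- $V$ is harmonic off the real set $\Sigma=\{|x|\le\alpha\}\cup\{|x|\ge\beta\}$, since $\partial_vV=\operatorname{Re}R$ vanishes in the gaps.

### A.4 Proof of Lemma 4.1.1

Fix $\kappa\in(0,1)$. We first show that if $g=\beta-\alpha\ge1$, there is an even $m\in\mathcal M(2+\kappa)$, nondecreasing on $[0,\infty)$, with $m(0)=0$ and
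$$m(\alpha)\le Ce^{-2D+10D/\sqrt g},\qquad1-m(\beta+y)\le C/y\quad(y>0).\tag{A.4}$$
In this section, $C$ depends only on $\kappa$.

*Step 1: an entire function close to $e^V$.* Put $N(x)=\pi^{-1}\int_0^x\operatorname{Re}R$ for real $x$. The function $iR$ maps the upper half-plane into itself. It is bounded at infinity, is imaginary on the imaginary axis, and has only square-root singularities. Its Herglotz representation is therefore
$$iR(z)=\int\frac{dN(r)}{r-z},$$
with the integral taken symmetrically at infinity.

Let $r_j$ be the least positive solution of $N(r_j)=j-1/2$. Then $r_j\sim\pi j$, and we may define
$$M(z)=\prod_{j\ge1}(1-z^2/r_j^2).$$
The odd counting function $N_0$ of the zeros of $M$ satisfies $|N_0-N|\le1/2$. Integration by parts gives, for $v>0$,
$$\big|\nabla(\log|M|-V)\big|=\Big|\frac{M'}M+iR\Big|=\Big|\int\frac{N_0(r)-N(r)}{(z-r)^2}\,dr\Big|\le\frac\pi{2v}.\tag{A.5}$$
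As the zeros are real, $|M(x+iv)|$ increases with $|v|$. With (A.5), this shows that $M$ has exponential type at most $1$.

*Step 2: bounds on the real line.* Put $T=|M(\beta+i)|$. Integrate (A.5) from $\beta+i$ up to height $1+|x-\beta|$, then horizontally, then down to $x+iv$. Since $V(\beta+i)\ge D$, for $0<v\le1$ we get
$$M(x)^2\le|M(x+iv)|^2\le e^\pi T^2(1+|x-\beta|)^{2\pi}\,v^{-\pi}e^{2V(x+iv)-2D}.$$
We bound $V(x+iv)$ by integrating $|R|$ vertically, using $|R|^2\le1+(\beta^2-\alpha^2)/|z^2-\alpha^2|$.

For $x\ge\beta$ we have $|R|^2\le2$. Taking $v=1$ gives
$$M(x)^2\le CT^2(1+|x-\beta|)^7.\tag{A.6}$$

For $0\le x\le\alpha$ we have $|R|\le1+\sqrt{2g\beta/(\alpha v)}$. Thus $V(x+i\alpha/\beta)\le1+2\sqrt{2g}$. By (A.1), both $\sqrt g$ and $\log(\beta/\alpha)$ are at most $D/\sqrt g$. Taking $v=\alpha/\beta$ gives
$$M(x)^2\le CT^2(1+|x-\beta|)^7e^{-2D+10D/\sqrt g}.\tag{A.7}$$

*Step 3: localization and integration.* Let
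$$S(z)=\Big(\frac{\sin(\kappa z/10)}{\kappa z/10}\Big)^{10},\qquad w(z)=zM(z)^2\big[S(z-\beta)+S(z+\beta)\big].$$
The function $w$ is odd and has type at most $2+\kappa$. Since $\beta\ge1$, for $x\ge0$ we have
$$0\le w(x)\le C\beta M(x)^2(1+|x-\beta|)^{-9}.\tag{A.8}$$

The function $w_1(z)=zM(z)^2S(z-\beta)$ is integrable on $\mathbb R$, by (A.6), and has type at most $3$. The Paley–Wiener theorem and Fourier inversion give $|w_1(\beta+i)|\le C\|w_1\|_1$. Since $|S(i)|\ge1$,
$$\int_0^\infty w=\|w_1\|_1\ge\beta T^2/C.$$
Define $m(z)=\int_0^zw\big/\int_0^\infty w$. The last display and (A.6)–(A.8) prove (A.4).

*Step 4: rescaling.* Now take the sequences in the lemma. Put $\beta'=\alpha+g/(1+\kappa)$ and $c_n=\Omega/(2+\kappa)$. By (A.2), $c_n(\beta'-\alpha)$ and $c_n(\beta-\beta')$ both tend to infinity.

Apply (A.4) to the pair $(c_n\alpha,c_n\beta')$ and set $m_n(u)=m(c_nu)$. Then $m_n\in\mathcal M(\Omega)$ and $m_n(\beta)\to1$. By (A.3), $D(\alpha,\beta')\ge D/(1+5\kappa)$. As $D$ is homogeneous of degree one,
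$$m_n(\alpha)\le\exp\Big(-\frac{2-o(1)}{(2+\kappa)(1+5\kappa)}\,\Omega D\Big).$$
Choose $\kappa$ small in terms of $\eta$. ∎

### A.5 Proof of Lemma 4.2.1

Put $\kappa=\min(1,\eta/5)$ and $\beta'=\beta+\kappa g$. Let $D'$, $V$ and $\Sigma$ belong to the pair $(\alpha,\beta')$. By (A.3), $D'\le(1+\eta)D$. Consider
$$U=\log|m_n|-\Omega(V-D').$$
This function is subharmonic off $\Sigma$ and at most zero on $\Sigma$. It is bounded above, because $|m_n(x+iv)|\le e^{\Omega|v|}$. The Phragmén–Lindelöf principle gives $U\le0$ everywhere. At the point $\beta$ this says
$$-\log m_n(\beta)\ge\Omega\int_\beta^{\beta'}\sqrt{\frac{\beta'^2-y^2}{y^2-\alpha^2}}\,dy\ge\Omega\int_\beta^{\beta'}\sqrt{\frac{\beta'-y}{2g}}\,dy\ge\frac{\kappa^{3/2}}3\,\Omega g.$$
The right side tends to infinity by (A.2). ∎

### A.6 Proof of Theorem 4.3.1

*Part 1.* Put $\tau=\tanh^2\big(\Omega_+t_+/(2\sqrt a)\big)$. For large $n$ we have $p_1\tau<p_0$. If (3.2) held for some $A$, then taking $u=0$ and applying Lemma 4.3.1 to $m(\cdot/\Omega_+)$ would give
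$$m(0)+p_0(1-m(0))\le p_1m(0)+p_1\tau(1-m(0)).$$
This is impossible, since $p_1<1$ and $p_1\tau<p_0$. So alternative (i) of Lemma 3.3.2 holds for every finite $A$.

*Part 2.* For $\kappa>0$ let
$$h_\kappa(x)=c\int_0^xy^{-3}\sin^{2j+2}(\kappa y)\,dy,$$
with $c$ chosen so that $h_\kappa(\infty)=1$. This is an even filter of type $(2j+2)\kappa$, strictly increasing on $[0,\infty)$. It is $O(x^{2j})$ at zero, and $1-h_\kappa=O(x^{-2})$ at infinity. In particular, $b_j<\infty$.

Choose $b_j<b'<b''<b$, and a filter $m$ admissible for $b'$ in the definition of $b_j$. With $(2j+2)\kappa=1-b'/b''$, set
$$\tilde m(x)=1-\big(1-m(b'x/b'')\big)\big(1-h_\kappa(x)\big).$$
Then $\tilde m\in\mathcal M(1)$ and $\tilde m'\in L^1$. It vanishes to order at least $2j$ at zero, so $\tilde m(x)\le x^{2j}$. For $|x|\ge b''$,
$$\tilde m(x)\ge\lambda':=\lambda+(1-\lambda)h_\kappa(b'')>\lambda.$$

Take $m_n(u)=\tilde m(\Omega_-u)$ and define $A$ by
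$$(\Omega_-t_+/\sqrt A)^{2j}=\tfrac12(\lambda'-\lambda)e^{-\ell}.$$
Since $\Omega_-t_-/\sqrt a\to b>b''$, Lemma 3.3.1 applies. Finally, $A\asymp ae^{\ell/j}$.

*Part 3.* Suppose that $A_n(a)=o(ae^{\ell/j})$ along a subsequence. Choose $A>A_n(a)$ with $a\ll A\ll ae^{\ell/j}$. Alternative (ii) of Lemma 3.3.2 must hold. Rescale its filters to $m_n\in\mathcal M(1)$. They satisfy $m_n\le2e^{-\ell}$ on $[-x_n,x_n]$, where
$$x_n=\Omega_+t_-/\sqrt A\to0,\qquad e^{-\ell}=o(x_n^{2j}).$$
By Montel's theorem, a further subsequence converges locally uniformly to some $m\in\mathcal M(1)$, and $m(x)\ge\lambda$ for $|x|\ge b$.

By Bernstein's inequality, the Taylor polynomial of $m_n$ of degree $2j$ at zero is $O(e^{-\ell}+x_n^{2j+1})=o(x_n^{2j})$ on $[-x_n,x_n]$. Its coefficient of $x^i$ is therefore $o(x_n^{2j-i})$, which tends to zero. Thus $m(x)=O(x^{2j+1})$ at zero. Since $m\ge0$, in fact $m(x)=O(x^{2j+2})$. This gives $b\ge b_{j+1}$, a contradiction. ∎
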